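# Path-Independent ReLU Recurrent Neural Networks Converge Only to Piecewise Affine Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ReLU recurrent neural network (RNN), started from a prescribed state, can approximate a given continuous function to every accuracy by running longer. Weight-tied models are, however, often meant to be *path independent*: with the input supplied at every step, the output should reach the same limit from every initial state. We show that the two goals are incompatible for all but piecewise affine targets. The limit of a path-independent ReLU RNN with $m$ neurons has at most $2^m$ affine pieces, with no assumption of convergence or boundedness on the hidden state. Over all initial states, unlimited runtime improves the feed-forward minimax rate on Hölder balls of order at most one by no more than a logarithmic factor. For rational data, both signs of a nonzero path-independent limit have polynomial-size certificates.

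The proofs rest on a fixed-point theorem of independent interest: every continuous self-map of $\mathbb R^m$ with finitely many affine pieces has an orbit that never leaves one piece. This removes the nonexpansiveness hypothesis from the existence part of Kohlberg's theorem, at the price of allowing faster than linear growth. The obstruction is sharp in measure. If a null set of initial states is discarded, every continuous function on a cube is again the limit of one RNN, at the rates known for a prescribed initial state, up to a delay.

## 1 Introduction

Classical neural network approximation theory [1], [2] designs a new network for each error tolerance. Hutter, Abadie, and Bölcskei [3] proposed to exchange the two quantifiers and to obtain accuracy from runtime alone. Writing $y_t(x)$ for the output of an RNN $\mathcal R$ at time $t$, their paradigm reads

$$\forall f:\ \exists\,\mathcal R:\ \forall\epsilon:\ \exists t_0:\quad \sup_{t\ge t_0}\sup_x|y_t(x)-f(x)|<\epsilon. \tag{1}$$

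They established (1) for univariate polynomials, with exponentially decaying error. It was extended to all continuous functions on an interval in [4]. Huang, Pang, and Ye [5] treated continuous functions on a cube and obtained optimal rates on smoothness classes.

These constructions start from a prescribed hidden state, and they use it to start a clock or to load a program. Weight-tied architectures in practice are built on the opposite principle. Equilibrium models [6] and recurrent-depth models [8] are meant to forget where they started, and this *path independence* has been linked empirically to the ability to profit from additional test-time computation [7]. In hardware, the same requirement is called self-stabilization [9]: the device must recover from any transient corruption of its state. It is therefore natural to ask whether one more quantifier, over the initial state $h$, can be inserted into (1):

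$$\forall f:\ \exists\,\mathcal R:\ \forall h:\ \forall x:\quad \lim_{t\to\infty}y_t(x,h)=f(x). \tag{2}$$

The present paper determines exactly when (2) holds. Throughout, $\Omega=[0,1]^d$, and $\rho(v)=\max\{0,v\}$ acts component-wise.

**Definition 1.** An *RNN* $\mathcal R$ with $m$ neurons is given by $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times d}$, $b,c\in\mathbb R^m$, and $c_0\in\mathbb R$. For an input $x\in\Omega$ and an initial state $h\in\mathbb R^m$, set $h[-1]=h$ and

$$h[t]=\rho(Ah[t-1]+Bx+b),\qquad y_t(x,h)=c^Th[t]+c_0,\qquad t\in\mathbb N_0 .$$

The RNN is *path independent with limit $f$* if $y_t(x,h)\to f(x)$ for all $x$ and $h$. Its *residual error* with respect to $f:\Omega\to\mathbb R$ is

$$e(\mathcal R,f):=\sup_{x\in\Omega}\ \sup_{h\in\mathbb R^m}\ \inf_{t\in\mathbb N_0}|y_t(x,h)-f(x)| .$$

The residual error grants the network unlimited time and an ideal stopping rule for each input and each initial state. It vanishes if $\mathcal R$ is path independent with limit $f$.

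In Definition 1 the input is supplied at every step, as in [6]–[8]. In [3] it is supplied only at $t=0$. Under that convention (2) forces $f$ to be constant, because a state reached from the input $x$ can serve as the initial state for the input $0$.

We can now state the main result. Let $\mathcal H^s$, for $0<s\le1$, be the set of functions $f:\Omega\to[-1,1]$ with $|f(x)-f(x')|\le\|x-x'\|_\infty^s$.

**Theorem 2.**

1. *If an RNN with $m$ neurons satisfies $e(\mathcal R,f)=0$, then $\Omega$ is covered by at most $2^m$ convex sets on each of which $f$ is affine. A continuous function is the limit of a path-independent RNN if and only if it is piecewise affine.*
2. *For $d=1$ and $f(x)=x^2$, every RNN with $m$ neurons has $e(\mathcal R,f)\ge 4^{-m}/8$.*
3. *Let $W\ge2$, and let $\mathcal R$ range over the RNNs with at most $W$ nonzero weights. There are $C_1,C_2>0$, depending only on $d$ and $s$, such that*
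$$C_1(W^2\log W)^{-s/d}\le\sup_{f\in\mathcal H^s}\inf_{\mathcal R}e(\mathcal R,f)\le C_2W^{-2s/d}.$$
*The upper bound is attained by feed-forward networks.*
4. *Given rational weights and a rational input $x$, and under the promise that $y_t(x,h)$ converges to the same $y\ne0$ for all $h$, deciding the sign of $y$ is in $\mathrm{NP}\cap\mathrm{coNP}$.*

From a prescribed initial state the situation is entirely different. Every continuous function is a limit, a number of weights depending only on $d$ drives the error to zero [5], and the sign of the limit is undecidable [10]. Our second result shows that this gap is caused by a null set of initial states.

Call a network *impulse-driven* if it has the form used in [3]–[5], namely

$$g_0=\rho(Ux+a),\qquad g_{j+1}=\rho(A^\circ g_j+b^\circ),\qquad y^\circ_j(x)=(c^\circ)^Tg_j+c_0^\circ . \tag{3}$$

**Theorem 3.** *For every impulse-driven network with $m$ neurons, there are an RNN with $3m+12$ neurons and a closed null set $\mathcal N$ of initial states with the following property. For every $h\notin\mathcal N$, there is a $\tau(h)\in\mathbb N$ such that*

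$$y_{\tau(h)+1+j}(x,h)=y_j^\circ(x),\qquad\text{for all }x\in\Omega,\ j\in\mathbb N_0 .$$

*For standard Gaussian $h$, we have $\mathbb P(\tau>t)\le C2^{-t}$, with $C$ depending on the network. In particular, every continuous $f:\Omega\to\mathbb R$ is the uniform limit of the outputs of one RNN, from almost every initial state.*

A network that keeps gaining accuracy on $x^2$ must thus have initial states from which it never recovers. These states can be made rare, but only at the price of unbounded gradients (Corollary 13).

Section 2 proves the fixed-point theorem. Sections 3 and 4 derive Theorem 2, and Section 5 proves Theorem 3.

**Notation.** A polyhedron is a finite intersection of closed half-spaces. For $h\in\mathbb R^m$ we write $\hat h=(h,1)\in\mathbb R^{m+1}$, so that affine functions of $h$ are linear functionals of $\hat h$. Functionals are row vectors. Logarithms are natural.

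### 1.1 Relationship to equilibrium models and fixed-point theory

If the recurrence maps a compact convex set into itself, the first statement of Theorem 2 is elementary, and we regard it as folklore. Brouwer's theorem gives a fixed point for each input, the output there must equal $f(x)$, and the fixed points with a given activation pattern form a convex set. Topological obstructions of this type are familiar from metastability in circuits [11] and from the phaseless sets of oscillators [12].

A general RNN need not have a fixed point. One neuron acting as a counter already excludes it. Growing counters are also the obvious way to attempt (2), since they eventually dominate any corruption of the state. Even boundedness of all orbits does not give a fixed point for general continuous maps of $\mathbb R^3$ [13]. What is needed is a substitute for Brouwer's theorem that holds for all piecewise affine maps.

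The closest result known to us is due to Kohlberg [14]: a *nonexpansive* piecewise affine map has an invariant half-line on which it acts by translation. RNNs can be expansive, and Theorem 7 below covers this case. The orbits it produces have the same form as the witnesses of nontermination for a single linear loop studied by Tiwari [15] and by Leike and Heizmann [16]. What we add is that, when finitely many affine maps fit together continuously on all of $\mathbb R^m$, such a witness must exist for at least one of them.

## 2 Invariant polyhedra of piecewise affine maps

In this section, $\mathcal P$ is a finite family of polyhedra covering $\mathbb R^m$, and $F:\mathbb R^m\to\mathbb R^m$ is affine on each $P\in\mathcal P$. In particular, $F$ is continuous and grows at most linearly.

For each $P$, fix a finite set $\mathcal L_P$ of functionals with $P=\{h:\ell\hat h\ge0\text{ for all }\ell\in\mathcal L_P\}$. Fix also a matrix $M_P\in\mathbb R^{(m+1)\times(m+1)}$, with last row $(0,\dots,0,1)$, such that $M_P\hat h=(F(h),1)$ for $h\in P$.

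We first introduce the sets that will replace fixed points.

**Definition 4.** Let $P\in\mathcal P$, $M=M_P$, and $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)\in[1,\infty)^k$ with $k\ge1$. Put $p_j(T)=\prod_{i\le j}(T-\lambda_i)$, with $p_0=1$, and

$$X(P,\boldsymbol\lambda):=\bigl\{h:\ p_k(M)\hat h=0,\ \ \ell\,p_j(M)\hat h\ge0\text{ for all }\ell\in\mathcal L_P,\ 0\le j<k\bigr\}.$$

**Lemma 5.** *The set $X=X(P,\boldsymbol\lambda)$ is a polyhedron contained in $P$, and*

$$h+\alpha(F(h)-h)\in X,\qquad\text{for all }h\in X,\ \alpha\ge0. \tag{4}$$

*Along an orbit of $F$ in $X$, every affine function is either constant or tends to $+\infty$ or $-\infty$.*

*Proof.* The conditions with $j=0$ give $X\subset P$. For $h\in X$, put $v=(M-I)\hat h=(F(h)-h,0)$. Then $p_k(M)v=0$ and

$$\ell\,p_j(M)v=(\lambda_{j+1}-1)\,\ell\,p_j(M)\hat h+\ell\,p_{j+1}(M)\hat h\ge0,$$

which proves (4). Taking $\alpha=1$ shows that the orbit of $h$ stays in $X$ and is given by $M^t\hat h$. Since $p_k(M)\hat h=0$, a functional evaluated along this orbit is a finite sum of terms $\lambda^tq_\lambda(t)$, with real $\lambda\ge1$ and polynomials $q_\lambda$. Such a sum is constant or tends to $\pm\infty$. ∎

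We have to show that one of these sets is nonempty. The idea is to replace the equation $F(h)=h$ by $F(h)=h+\eta\Psi(h)$, where $\Psi$ is a slightly superlinear outward vector field. Superlinearity makes the equation solvable. We design $\Psi$ so that large functionals grow slightly faster than small ones, as they do along the orbits in Lemma 5.

**Lemma 6.** *Let $\mathcal L$ be a finite set of functionals on $\mathbb R^{m+1}$ that contains all coordinate functionals. There are a continuous map $\Psi:\mathbb R^m\to\mathbb R^m$ and a constant $C>0$ such that, for all $h\in\mathbb R^m$ and $\ell\in\mathcal L$,*

$$\ell\,(\Psi(h),0)=r_\ell(h)\,\ell\hat h,\qquad\text{with }\ r_\ell(h)\ge0\ \text{ and }\ \bigl|r_\ell(h)-\log(1+|\ell\hat h|)\bigr|\le C. \tag{5}$$

*Proof.* The kernels of the nonzero functionals in $\mathcal L$ divide the half-space $\{z_{m+1}\ge0\}$ into pointed polyhedral cones. Subdivide these into a simplicial fan, and scale its generators $v_i$ so that their last coordinates are $0$ or $1$.

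Each $\hat h$ has a unique representation $\hat h=\sum_i\alpha_iv_i$ with $\alpha_i\ge0$ supported on the generators of one cone of the fan. The $\alpha_i$ depend continuously on $h$, and at most $m+1$ of them are nonzero. If $v_i$ has last coordinate $1$, then $\alpha_i\le1$.

Put $\beta_i=\log(1+\alpha_i)$ if $v_i$ has last coordinate $0$, and $\beta_i=0$ otherwise. In both cases $|\beta_i-\log(1+\alpha_i)|\le1$. Define

$$(\Psi(h),0):=\sum_i\beta_i\alpha_iv_i .$$

Fix $\ell\in\mathcal L$. No two of the numbers $\alpha_i\,\ell v_i$ have opposite signs. If $\ell\hat h=0$, they all vanish, and (5) holds with $r_\ell(h)=0$.

Otherwise, the weights $w_i=\alpha_i\,\ell v_i/\ell\hat h$ are nonnegative and sum to one. The equality in (5) then holds with $r_\ell(h)=\sum_iw_i\beta_i\ge0$. The nonzero numbers $|\ell v_i|$ belong to a fixed finite set. Hence, whenever $w_i>0$,

$$\beta_i=\log(1+w_i|\ell\hat h|)+O(1),$$

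uniformly in $h$. Moreover,

$$\log(1+|\ell\hat h|)+\log w_i\le\log(1+w_i|\ell\hat h|)\le\log(1+|\ell\hat h|).$$

Averaging with the weights $w_i$ and using $\sum_iw_i\log(1/w_i)\le\log(m+1)$ completes the proof. ∎

We are ready for the fixed-point theorem.

**Theorem 7.** *There is a $P\in\mathcal P$ such that $X(P,\boldsymbol\lambda)\ne\varnothing$, where $\boldsymbol\lambda$ lists the real eigenvalues of $M_P$ in $[1,\infty)$, with multiplicity and in nondecreasing order. In particular, $F$ has an orbit that never leaves $P$.*

*Proof.* Every $M_P$ has the eigenvalue $1$, so the list is never empty.

*Step 1: Choice of functionals.* Let $P\in\mathcal P$ and $M=M_P$. Factor the characteristic polynomial of $M$ as $p_k\,q$, where $p_k$ corresponds to the list $\boldsymbol\lambda$. Then $q$ is monic and positive on $[1,\infty)$.

By Pólya's theorem [17, §2.24], if a monic polynomial $Q$ is positive on $[0,\infty)$, then $(1+Y)^NQ(Y)$ has positive coefficients for all large $N$. Applying this to $Q(Y)=q(1+Y)$ gives

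$$T^Nq(T)=\sum_{j=0}^{n}\kappa_j(T-1)^j,\qquad \kappa_0,\dots,\kappa_n>0. \tag{6}$$

Let $\mathcal L$ consist of the coordinate functionals $e_1,\dots,e_{m+1}$ and, for every $P\in\mathcal P$, of

- the functionals $e_i\,p_k(M)(M-I)^j$, for $1\le i\le m+1$ and $0\le j\le n$;
- the functionals $\ell\,p_j(M)$, for $\ell\in\mathcal L_P$ and $0\le j\le k$.

Take $\Psi$ and $C$ from Lemma 6. Choose $\Lambda\ge1$ larger than all real eigenvalues of all $M_P$. Choose $\theta>0$ such that no $M_P$ has an eigenvalue in $(1,1+2\theta)$. Finally, fix $\eta>0$ so small that

$$\eta(\log\Lambda+2C)\le\theta\qquad\text{and}\qquad\eta(\log\Lambda+2C)+\exp(C-\theta/\eta)<\exp(-2C). \tag{7}$$

*Step 2: The relaxed equation.* Consider the map $h\mapsto h+\eta\Psi(h)-F(h)$ on the cube $[-R,R]^m$. On the face $h_i=\pm R$, (5) gives $\pm\Psi_i(h)\ge R(\log(1+R)-C)$, whereas $\|F(h)\|_\infty=O(R)$. For large $R$, the $i$-th component of the map therefore has the sign of $h_i$ on these two faces. By the Poincaré–Miranda theorem, there is an $h$ with

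$$F(h)=h+\eta\Psi(h).$$

Choose $P\in\mathcal P$ containing $h$, and let $M=M_P$. By (5),

$$\ell(M-I)\hat h=\eta\,r_\ell(h)\,\ell\hat h,\qquad\text{for all }\ell\in\mathcal L. \tag{8}$$

We show that $h\in X(P,\boldsymbol\lambda)$.

*Step 3: The equality constraints.* Fix $i$, and let $\omega_j=e_i\,p_k(M)(M-I)^j\hat h$. By (8), each $\omega_{j+1}$ is a nonnegative multiple of $\omega_j$. By (6) and the Cayley–Hamilton theorem, $\sum_j\kappa_j\omega_j=0$. Hence $\omega_0=0$. As $i$ was arbitrary, $p_k(M)\hat h=0$.

*Step 4: The inequality constraints.* Fix $\ell\in\mathcal L_P$, and put

$$a_j=\ell\,p_j(M)\hat h,\qquad\gamma_j=1+\eta\,r_{\ell p_j(M)}(h)\ge1 .$$

We have $a_0\ge0$ because $h\in P$, and $a_k=0$ by Step 3. From (8) and (5),

$$a_{j+1}=(\gamma_j-\lambda_{j+1})a_j,\qquad\bigl|\gamma_j-1-\eta\log(1+|a_j|)\bigr|\le\eta C. \tag{9}$$

It suffices to show that $\gamma_j\ge\lambda_{j+1}$ whenever $j<k$ and $a_j\ne0$, for then all $a_j$ are nonnegative.

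Suppose otherwise, and let $j$ be the largest index for which this fails. Put $\delta=\lambda_{j+1}-\gamma_j\in(0,\Lambda]$. Then $a_{j+1}=-\delta a_j\ne0$, and so $j+1<k$. By maximality of $j$,

$$\gamma_{j+1}\ge\lambda_{j+2}\ge\lambda_{j+1}=\gamma_j+\delta .$$

Together with (9), this gives

$$0<\delta\le\eta\left(\log\frac{1+\delta|a_j|}{1+|a_j|}+2C\right). \tag{10}$$

The fraction is at most $\Lambda$, so $\delta\le\eta(\log\Lambda+2C)\le\theta$.

Next, $\lambda_{j+1}>\gamma_j\ge1$ implies $\lambda_{j+1}\ge1+2\theta$, and hence $\gamma_j\ge1+\theta$. By (9), $\log(1+|a_j|)\ge\theta/\eta-C$. Using (7), we obtain

$$\frac{1+\delta|a_j|}{1+|a_j|}\le\delta+\frac1{1+|a_j|}<\exp(-2C).$$

The right-hand side of (10) is thus negative, a contradiction. ∎

Two consequences place the theorem among the classical results.

**Corollary 8.** *If all orbits of $F$ are bounded, then $F$ has a fixed point. If $F$ is nonexpansive in some norm, then there are $h,v$ with $F(h+tv)=h+(t+1)v$ for all $t\ge0$.*

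*Proof.* Take $h$ in the set $X$ of Theorem 7. If its orbit is bounded, it is constant by Lemma 5. If $F$ is nonexpansive, the orbit grows at most linearly. Being a sum of terms $\lambda^tq_\lambda(t)$ with $\lambda\ge1$, it then equals $h+tv$, for $t\in\mathbb N_0$. The whole half-line lies in the convex set $X$, on which $F$ is affine. ∎

The second statement is the existence part of Kohlberg's theorem [14].

## 3 Limits of path-independent RNNs

Nothing in the argument requires a single-layer recurrence. We call a pair of maps

$$F:\mathbb R^d\times\mathbb R^m\to\mathbb R^m,\qquad G:\mathbb R^d\times\mathbb R^m\to\mathbb R$$

a *cell with $J$ pieces* if both are affine on each of $J$ polyhedra covering $\mathbb R^{d+m}$. We write $F_x=F(x,\cdot)$. An RNN with $m$ neurons is a cell with $2^m$ pieces, one for each activation pattern. Multi-layer and residual ReLU blocks, leaky ReLUs, and max-pooling also give cells.

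**Theorem 9.** *Let $(F,G)$ be a cell with $J$ pieces. Let $H\subset\mathbb R^m$ be a nonempty polyhedron with $F_x(H)\subset H$ for all $x\in\Omega$. Suppose that*

$$\epsilon:=\sup_{x\in\Omega}\ \sup_{h\in H}\ \inf_{t\ge1}\bigl|G(x,F_x^t(h))-f(x)\bigr|<\infty .$$

*Then there are at most $J$ convex sets $\Gamma_P\subset\Omega\times\mathbb R$ whose projections cover $\Omega$, and $|y-f(x)|\le\epsilon$ for all $(x,y)\in\Gamma_P$.*

*Proof.* For each piece $P$, let $\Gamma_P$ be the set of all $(x,y)\in\Omega\times\mathbb R$ for which there is a sequence $(h_t)_{t\in\mathbb N_0}$ in $H$ with

$$(x,h_t)\in P,\qquad h_{t+1}=F(x,h_t),\qquad G(x,h_t)=y,\qquad\text{for all }t\in\mathbb N_0. \tag{11}$$

Since $F$ and $G$ are affine on $P$, convex combinations of solutions of (11) are solutions. Hence $\Gamma_P$ is convex. The definition of $\epsilon$ gives $|y-f(x)|\le\epsilon$ on $\Gamma_P$.

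It remains to show that every $x\in\Omega$ is covered. The Euclidean projection $\pi$ onto $H$ is affine on each of finitely many polyhedra $Q$ covering $\mathbb R^m$. The map $F_x\circ\pi$ is therefore affine on each of the polyhedra $\{h\in Q:(x,\pi(h))\in P\}$, and these cover $\mathbb R^m$.

By Theorem 7 and Lemma 5, $F_x\circ\pi$ has an orbit in one of these polyhedra along which every affine function is constant or tends to $\pm\infty$. After one step the orbit lies in $H$. Discarding its first point, we obtain an orbit $(h_t)$ of $F_x$ in $H$ with $(x,h_t)\in P$ for a single piece $P$.

If $G(x,h_t)$ tended to $\pm\infty$, then $h_{t_0}$, for large $t_0$, would be an initial state contradicting $\epsilon<\infty$. So $G(x,h_t)$ is constant, and (11) holds. ∎

*Proof of Theorem 2, parts 1 and 2.* Apply Theorem 9 with $H=\mathbb R^m$ and $J=2^m$. If $\epsilon=0$, each $\Gamma_P$ is a convex subset of the graph of $f$. Thus $f$ is affine on its projection.

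Conversely, a continuous piecewise affine function on $\Omega$ is a maximum of minima of affine functions [18], and hence is computed by a feed-forward ReLU network. Regard all neurons of that network as one hidden state, and let each layer read the previous layer at the previous time step. The resulting RNN outputs $f(x)$ exactly after finitely many steps, whatever the initial state.

For part 2, let $\epsilon=e(\mathcal R,f)$, which we may assume to be finite. One of the sets $\Gamma_P$ projects onto an interval of length at least $2^{-m}$. For $x,x'$ in this interval, convexity of $\Gamma_P$ gives

$$\frac{(x-x')^2}{4}=\frac{f(x)+f(x')}2-f\Bigl(\frac{x+x'}2\Bigr)\le2\epsilon .$$

Hence $\epsilon\ge4^{-m}/8$. ∎

Feed-forward networks with $m$ neurons approximate $x^2$ with error exponentially small in $m$ [2]. Part 2 is therefore sharp up to the constant in the exponent.

Several common modifications of the iteration do not change the conclusion.

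**Corollary 10.** *Suppose that the output converges to $f(x)$, for every $x\in\Omega$ and every initial state in $\mathbb R^m$, under one of the following dynamics:*

1. *a periodically repeated finite sequence of cells, such as an RNN that also receives a periodic clock signal;*
2. *the damped iteration $h_{t+1}=h_t+\alpha_t(F_x(h_t)-h_t)$ of a cell, with an arbitrary fixed sequence $\alpha_t\ge0$;*
3. *the differential equation $\dot h=F_x(h)-h$ of a cell.*

*Then $\Omega$ is covered by finitely many convex sets on each of which $f$ is affine.*

*Proof.* In the first case, the composition over one period is a cell, and Theorem 9 applies.

In the other two cases, let $\Gamma_P$ be the set of all $(x,y)\in\Omega\times\mathbb R$ admitting a trajectory that stays in the piece $P$ and whose output tends to $y$. Again $\Gamma_P$ is a convex subset of the graph of $f$. For each $x$, Theorem 7 provides a nonempty polyhedron $X$ inside one piece, and (4) shows that the damped iteration preserves $X$. So do the Euler approximations of the differential equation, and hence its solutions. Thus the projections of the $\Gamma_P$ cover $\Omega$. ∎

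**Remark.** The constructions in [3] are driven by a subnetwork that emits pulses at the times $2^k$. No cell can produce such a signal from every initial state, even eventually and up to a shift. Indeed, along the orbit of Theorem 7, a bounded output is constant.

## 4 Approximation rates and computational power

The sets of Definition 4 describe the behavior of an RNN over infinite time by finitely many polynomial conditions. We use this description twice.

For $\sigma\in\{0,1\}^m$, let $P_\sigma$ be the set of all $h$ such that $(Ah+Bx+b)_i$ is nonnegative when $\sigma_i=1$ and nonpositive when $\sigma_i=0$. With $D_\sigma=\operatorname{diag}(\sigma)$, the corresponding matrix is

$$M_\sigma=\begin{pmatrix}D_\sigma A&D_\sigma(Bx+b)\\0&1\end{pmatrix}.$$

The first application bounds the number of sign patterns, following the approach of [19] and [2]. We need two facts from real algebraic geometry.

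- **Block elimination** [20, Algorithm 14.1 and its complexity analysis]. Consider $S$ polynomials of degree at most $D\ge2$ in $k$ variables and any number of parameters. There is a family of at most $S^{k+1}D^{O(k)}$ polynomials in the parameters, of degree $D^{O(k)}$, with the following property. The set of sign vectors realized by the original polynomials is constant on each connected component of each sign condition of that family.
- **Counting components** [20, Chapter 7]. The sign conditions of $S$ polynomials of degree at most $D$ on $\mathbb R^W$ have at most $(O(SD))^W$ connected components in total.

**Theorem 11.** *The bounds in part 3 of Theorem 2 hold.*

*Proof.* Yarotsky [21] showed that feed-forward ReLU networks with at most $W$ weights approximate every $f\in\mathcal H^s$ with error $O(W^{-2s/d})$. Read as RNNs, as in Section 3, these networks give the upper bound.

For the lower bound, we may delete neurons that have neither incoming weights nor a bias, since this does not increase the residual error. We may thus assume $1\le m\le W$. There are $2^{O(W\log W)}$ choices for $m$ and for the positions of the weights. Fix one, and collect the weights in a vector $w\in\mathbb R^W$.

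Suppose that $e(\mathcal R,f)<|f(x)|$. We claim that

$$f(x)>0\iff\exists\sigma\ \ \exists\boldsymbol\lambda\in[1,\infty)^{m+1}\ \ \exists h\in X(P_\sigma,\boldsymbol\lambda):\quad c^Th+c_0>0. \tag{12}$$

By Theorem 7, one of the sets $X(P_\sigma,\boldsymbol\lambda)$ is nonempty. Here we pad $\boldsymbol\lambda$ with ones to length $m+1$, which does not remove any point. Now take any $h$ in any of these sets. As in the proof of Theorem 9, the output along its orbit is constant. It equals $c^Th+c_0$ and lies within $e(\mathcal R,f)$ of $f(x)$. This proves (12).

For fixed $x$ and $\sigma$, the right-hand side of (12) involves $2m+1$ quantified variables and $O(m^2)$ polynomials of degree $O(m)$ in $(h,\boldsymbol\lambda,w)$. Block elimination yields $(m+1)^{O(m)}$ polynomials in $w$, of degree $(m+1)^{O(m)}$.

Do this for all $2^m$ patterns and for $N$ inputs $x_1,\dots,x_N$. Counting components and summing over the positions of the weights, we find that the right-hand side of (12) produces at most

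$$2^{O(W(W\log W+\log N))}$$

vectors of truth values at these inputs.

Now take a grid of $N=n^d$ points in $\Omega$ with mutual distances at least $1/n$. Every assignment of the values $\pm n^{-s}/2$ to the grid extends to a function in $\mathcal H^s$. If the minimax residual error is smaller than $n^{-s}/2$, then by (12) all $2^N$ truth vectors occur. This forces $N=O(W^2\log W)$. Taking $n^d$ to be a sufficiently large multiple of $W^2\log W$ proves the lower bound. ∎

The second application concerns computation.

**Theorem 12.** *Under the assumptions of part 4 of Theorem 2, each of the assertions $y>0$ and $y<0$ has, when true, a certificate of polynomial size that can be verified in polynomial time.*

*Proof.* By symmetry, it suffices to treat $y>0$. A certificate consists of a pattern $\sigma$ and, for each real eigenvalue $\lambda\ge1$ of $M=M_\sigma$, a vector $z_\lambda\in\mathbb Q(\lambda)^{m+1}$.

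To a functional $\ell$ we associate the list of numbers $\ell(M-\lambda I)^jz_\lambda$, for $0\le j\le m$, ordered by decreasing $\lambda$ and then by decreasing $j$. The verifier checks the following conditions.

1. For every $\lambda$, we have $(M-\lambda I)^{m+1}z_\lambda=0$. The last entry of $z_1$ is positive.
2. For each of the $m$ functionals defining $P_\sigma$, the list is zero or its first nonzero entry is positive.
3. For the output functional $(c^T,c_0)$, the list is nonzero and its first nonzero entry is positive.

Each sign test takes place in a single field $\mathbb Q(\lambda)$ of degree at most $m+1$. These tests and the ordering of the eigenvalues take polynomial time [20, Chapter 10].

*Soundness.* For $\lambda\ne1$, condition 1 forces the last entry of $z_\lambda$ to vanish. After a positive rescaling, $z=\sum_\lambda z_\lambda$ thus has last entry $1$. We have

$$\ell M^tz=\sum_\lambda\sum_{j=0}^m\binom tj\lambda^{t-j}\,\ell(M-\lambda I)^jz_\lambda .$$

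For large $t$, this has the sign of the first nonzero entry of the list, and it vanishes if the list is zero. From some time on, $M^tz$ is therefore a trajectory of the RNN with positive output. Its output tends to $y\ne0$, so $y>0$.

*Completeness.* If $y>0$, decompose a point $\hat h$ given by Theorem 7 into generalized eigenvectors. This yields real vectors $z_\lambda$ satisfying conditions 1–3.

Fix the position of the first nonzero entry in each nonzero list, and keep the zero lists zero. The conditions then separate into one system for each $\lambda$, consisting of homogeneous linear equations and strict inequalities over $\mathbb Q(\lambda)$. By homogeneity, we may replace "$>0$" by "$\ge1$". A feasible system of this kind has a solution whose entries are quotients of minors. These lie in $\mathbb Q(\lambda)$ and have polynomial size. ∎

This completes the proof of Theorem 2.

A polynomial-time algorithm for the problem in part 4 would also solve simple stochastic games [22]. Indeed, value iteration for a stopping game converges from every initial vector, and each of its maxima, minima, and averages is a linear combination of at most three ReLU neurons.

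## 5 Quantifier reversal from almost every initial state

We now show that the exceptional orbits can be confined to a null set. The construction attaches a trigger to a given network. The trigger amplifies one coordinate of the initial state until it exceeds a threshold, restarts the given network, and then vanishes exactly.

*Proof of Theorem 3.* For the network (3), choose $S,K\ge1$ such that

$$\|Ux+a\|_\infty\le S,\qquad\|g_j\|_\infty\le SK^j,\qquad\text{for all }x\in\Omega,\ j\in\mathbb N_0 .$$

Put $L=2\|A^\circ\|_\infty+\|b^\circ\|_\infty$, where the matrix norm is the operator norm. Scalars added to vectors act on every component. The new RNN has four groups of neurons.

*Scale (one neuron).* Let $\nu[t]=\rho(K\nu[t-1]+(K-1)S)$, and write $\mu[t]=S+\nu[t]$. Then $\mu[t]\ge S$ for $t\ge0$, and $\mu[t]=K\mu[t-1]$ for $t\ge1$.

*Seed (five neurons).* Let

$$\zeta[t]=0,\qquad\xi_\pm[t]=\rho(\pm\zeta[t-1]),\qquad\xi'_\pm[t]=\rho\bigl(\pm(\xi_+-\xi_-)[t-1]\bigr).$$

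The difference $\xi'=\xi'_+-\xi'_-$ satisfies $\xi'[1]=\zeta[-1]$, and $\xi'[t]=0$ for $t\ge2$.

*Trigger (six neurons).* For $i\in\{0,1,2\}$, let $q_{\pm,i}[t]=\rho(\pm u[t]-iK\mu[t-1]/2)$, where

$$u[t]:=4K\sum_\pm\bigl(q_{\pm,0}-2q_{\pm,1}+q_{\pm,2}\bigr)[t-1]+\xi'[t-1].$$

For $t\ge1$, the quantities

$$|u[t]|=\sum_\pm q_{\pm,0}[t],\qquad\chi[t]:=\mu[t]-\sum_\pm(q_{\pm,0}-q_{\pm,2})[t]=\rho\bigl(\mu[t]-|u[t]|\bigr)$$

are affine functions of the hidden state. Put $r[t]=u[t]/\mu[t]$. Direct substitution gives

$$r[t+1]=\varphi(r[t]),\quad\text{for }t\ge2,\qquad\text{where }\ \varphi(r)=4\rho\bigl(\min\{|r|,1-|r|\}\bigr).$$

*Worker ($3m$ neurons).* Let $v[t]:=A^\circ g[t-1]+b^\circ-L\sum_\pm q_{\pm,0}[t-1]$, where

$$g[t]:=\rho(v[t])-\rho\bigl(v[t]-K\mu[t-1]\bigr)+\rho\bigl(Ux+a-\chi[t-1]\bigr).$$

The three terms on the right are the neurons of this group, and $\chi$ always denotes the affine expression above. The output is $(c^\circ)^Tg[t]+c_0^\circ$. For $t\ge2$, we have $0\le g[t]\le\mu[t]+S\le2\mu[t]$, whatever the initial state.

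Let $\tau$ be the first $t\ge2$ with $|r[t]|>1$. It does not depend on $x$. Suppose that $\tau$ is finite. Then $|u[\tau]|>\mu[\tau]\ge1$, so $v[\tau+1]\le0$ and $\chi[\tau]=0$. Hence $g[\tau+1]=g_0$.

For $t>\tau$, we have $u[t]=0$ and $\chi[t]=\mu[t]\ge S$. Consequently,

$$g[t+1]=\min\bigl\{\rho(A^\circ g[t]+b^\circ),\ \mu[t+1]\bigr\}.$$

Since $\mu[\tau+1+j]\ge SK^j$, induction gives $g[\tau+1+j]=g_j$ for all $j\in\mathbb N_0$. This is the claimed identity of outputs.

It remains to estimate $\tau$. The map $\varphi$ has two branches of slope $\pm4$ on $[0,1]$. The compact set

$$Z_n=\{r:|\varphi^j(r)|\le1\text{ for }0\le j\le n\}$$

therefore has measure $2^{1-n}$. When all other initial coordinates are fixed, $r[2]$ is an affine function of $\zeta[-1]$ with slope $1/\mu[2]$. Thus $\mathcal N=\{h:r[2]\in\bigcap_nZ_n\}$ is closed and, by Fubini's theorem, null. For standard Gaussian $h$,

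$$\mathbb P(\tau>n+2)=\mathbb P(r[2]\in Z_n)\le2^{1-n}\,\mathbb E\,\mu[2]<\infty .$$

Finally, by [5, Theorem 2], every continuous function on $\Omega$ is the uniform limit of the outputs of an impulse-driven network. ∎

The exponential rate of [3] for polynomials and the rate $t^{-s/d}$ of [5] for Hölder functions thus carry over to almost every initial state, after the delay $\tau$.

The trigger works by amplifying small differences between initial states. Some amplification of this kind is unavoidable.

**Corollary 13.** *Let $f$ be continuous and not piecewise affine. Suppose that, for every $x\in\Omega$, the output of an RNN converges to $f(x)$ from a dense set of initial states. Then there are an $x\in\Omega$ and a bounded set of initial states on which the Lipschitz constants of $h\mapsto y_t(x,h)$ are unbounded in $t$.*

*Proof.* Otherwise, for every $x$, the functions $y_t(x,\cdot)$ are locally equicontinuous. Convergence then extends from the dense set to all initial states, contradicting part 1 of Theorem 2. ∎

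## 6 Conclusion and Outlook

We have determined how quantifier reversal interacts with independence from the initial state. If the correct limit is required from every initial state, ReLU RNNs represent only piecewise affine functions. Their worst-case accuracy on the balls $\mathcal H^s$ is then that of feed-forward networks, up to a logarithmic factor. If the correct limit is required only from almost every initial state, all continuous functions and the known rates are recovered. For targets that are not piecewise affine, this forces unbounded sensitivity to the initial state.

Three questions remain open. We do not know whether the logarithmic factor in part 3 of Theorem 2 is necessary. Corollary 10 rules out periodic clock signals, and it would be interesting to characterize the external timing signals that restore universality after an arbitrary corruption of the state. Finally, Theorem 7 uses the finiteness of the number of affine pieces in an essential way. Whether it has an analogue for unbounded smooth activations, or for multiplicative gates with unbounded states, is not settled by our method.
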